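\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear]{natbib}
\usepackage[colorlinks=true,citecolor=magenta]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\head}[1]{\medskip\noindent{\em\bfseries #1}}

\title{Lower Bounds and Optimal Rates for\\ Private Estimation from Dependent Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sensitive data often arrive as a time series, but the minimax theory of central differential privacy has been developed for independent records. Its main tool, the fingerprinting method, uses independence when it resamples a record. In this work we extend the method to dependent records, and we determine up to logarithmic factors the cost of privately estimating the mean and the spectral density of a stationary Gaussian series. For the mean of a $d$-dimensional series of length $n$ with a regular spectrum, the cost in squared error is $(d/n\eps)^2$ times the spectral mass above frequency $\eps$. Strong correlation therefore raises the sampling error but lowers the cost of privacy, and it changes the exponent of $\eps$. For a spectral density of smoothness $s$, the cost is $(n\eps)^{-2s/(s+1)}$ in integrated squared error and $(n\eps)^{-4s/(2s+1)}$ at a single frequency. The second rate is polynomially faster than its counterpart for independent data.
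\end{abstract}

\section{Introduction}

A differentially private algorithm~\citep{dmns06} behaves almost identically on any two datasets that differ in one record. The definition makes no assumption about how the records were generated, and it applies to meter readings, locations and medical measurements just as it does to survey responses. Records of the first kind are taken one after another, and each is correlated with those around it.

Our understanding of how much accuracy privacy costs is less general. When the records are independent, the \emph{fingerprinting method}~\citep{buv14,dssuv15} gives tight lower bounds for means, covariances and regression. For dependent records, \citet{ram25} recently gave private mean estimators with guarantees resembling the independent ones. In the local model, where each record is randomized separately, dependence is known to make privacy more expensive: the effective sample size for spectral density estimation is $n\eps^4$ instead of the usual $n\eps^2$~\citep{kroll24,ir26,ilr26}. To our knowledge, the optimal rates in the central model have remained open, for the mean as well as for the spectral density.

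Our starting point is an idea from a different setting. \citet{stu25} prove lower bounds for learning from private data together with public data from a shifted distribution. They regard the shift as correlated noise on the public records, and they weight the fingerprinting statistic by the inverse covariance of the noise, as in \emph{generalized least squares} (GLS). Their private records are independent, so their privacy argument never encounters the correlation. We show that the same weighting allows fingerprinting to work when the private records themselves are correlated.

\subsection{Contributions.}

We observe $n$ consecutive terms of a stationary Gaussian series, and each term is one record. The dependence is described by the spectral density $f$, normalized so that white noise of unit variance has $f\equiv1$. In the informal statements, algorithms are $(\eps,\delta)$-differentially private with $\delta$ polynomially small, $n\gtrsim\log(1/\delta)/\eps$, and $\widetilde\Theta$ hides powers of $\log(n/\delta)$.

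\head{Mean Estimation under Dependence.} Here the records are $X_t=\mu+\xi_t\in\R^d$, and the $d$ coordinates of the noise are independent series with a known spectral density $f$. We assume that $f$ is \emph{regular}, meaning that it decreases with frequency at most polynomially fast. This covers short memory, long memory and smooth processes. For independent records the optimal squared error is $\widetilde\Theta(d/n+d^2/n^2\eps^2)$~\citep{klsu19}. One might expect dependence to replace $n$ by a smaller effective sample size in both terms. In fact the two terms depend on opposite ends of the spectrum.

\begin{theorem}[Informal; mean estimation]\label{thm:i1}
For every regular $f$, the optimal squared $\ell_2$ error is
\[
\widetilde\Theta\left(d\int_0^{1/n}f(\omega)\,d\omega\;+\;\frac{d^2}{n^2\eps^2}\int_\eps^\pi f(\omega)\,d\omega\right).
\]
\end{theorem}

For a first-order autoregression with unit variance and correlation length $L\le n$, the rate is
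\begin{equation}\label{eq:ar}
\widetilde\Theta\left(\frac{dL}{n}+\frac{d^2}{n^2\eps^2(1+\eps L)}\right).
\end{equation}
Once $L>1/\eps$, the privacy term scales as $\eps^{-3}$ and \emph{decreases} with $L$. Clipping each record at the scale of its marginal distribution and adding noise makes this term too large by a factor of $\eps L$. Independent records also need $n\gtrsim\sqrt d/\eps$ to reach a small constant error per coordinate, whereas $n=\widetilde O(d^{1/3}/\eps)$ suffices when $L=d^{1/3}/\eps$.

\head{Estimating the Spectral Density.} We next let the dependence itself be the unknown. The series is scalar and centered, and $f$ has smoothness $s\ge1/2$.

\begin{theorem}[Informal; integrated error]\label{thm:i2}
The optimal squared $L^2$ error for estimating $f$ is
\[
\widetilde\Theta\left(n^{-\frac{2s}{2s+1}}+(n\eps)^{-\frac{2s}{s+1}}\right).
\]
\end{theorem}

This is the rate for privately estimating a probability density from independent samples~\citep{lgg23}. The extra price that dependence carries in the local model is thus absent from the central model.

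\head{Estimating the Spectral Density at One Frequency.} Often only one value of $f$ is needed. For example, $f(0)$ is the long-run variance, which determines the standard error of a sample mean. For nonparametric regression with independent records, privacy costs $(n\eps)^{-2s/(s+1)}$ at a single point, just as it does globally~\citep{ccv24}. A time series behaves differently.

\begin{theorem}[Informal; pointwise error]\label{thm:i3}
For every frequency $\omega_0$, the optimal squared error for estimating $f(\omega_0)$ is
\[
\widetilde\Theta\left(n^{-\frac{2s}{2s+1}}+(n\eps)^{-\frac{4s}{2s+1}}\right),
\]
and it is attained with $\delta=0$. In particular, privacy is free once $\eps\gtrsim(\log n)/\sqrt n$, whatever the smoothness.
\end{theorem}

\head{Proof Techniques.} All three lower bounds use the GLS statistic of \citet{stu25}, or its analogue for a covariance parameter, and bound it from below by averaging over a prior. The new work is in bounding it from above. We split the statistic into pieces, each of which has mean zero given the records outside a short window. For the mean, the tight bound comes from smooth overlapping windows of up to $1/\eps$ records. For the spectral density, no single piece admits a good enough bound, and we have to control the conditional covariances of all pieces together. Section~\ref{sec:overview} explains both points.

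\subsection{Related Work}

The closest works are \citet{stu25}, from which we take the test statistic, and \citet{ram25} and \citet{ir26}, which study private estimation from dependent records.

\head{Privacy with dependent data.} \citet{ram25} analyze noisy Winsorized means when the joint law of the records satisfies a log-Sobolev inequality. \citet{kroll24} gave locally private estimators of the spectral density. \citet{ir26} determined the minimax rate in that model, and \citet{ilr26} showed that sequential interaction does not improve it. Another line of work changes the privacy definition to account for what correlated records reveal about each other~\citep{km14,swc17}. We keep the standard definition.

\head{Fingerprinting lower bounds.} The method was brought to differential privacy by \citet{buv14} and \citet{dssuv15}. We use its formulation through the score function~\citep{cwz21,cwz23} together with the Bayesian viewpoint of \citet{nar23}. Fingerprinting is known to handle dependence among the coordinates of a record or of the parameter~\citep{kms22,nar23,ph24}, but the records in those works are independent. Resampling from a conditional distribution, which is our substitute for independence, is familiar from Stein's method of exchangeable pairs~\citep{cha07}.

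\head{Tools used by our estimators.} Our mean estimator uses the FriendlyCore weights of \citet{tckms22} and propose-test-release~\citep{dl09}. Our pointwise estimator is a low-sensitivity form of the flat-top lag window of \citet{pr95}.

\section{Technical Overview}\label{sec:overview}

\head{Problem Setup and Prior Work: Independent Records.} Let $M$ estimate $\mu$ from $X_t=\mu+\xi_t$ with independent standard Gaussian $\xi_t$, and let $\alpha$ be its error. Fingerprinting studies
\[
Z=\sum_t\ip{M-\mu}{\xi_t}.
\]
If $\mu$ is drawn from a prior that is wider than the error, then $\E Z\gtrsim d$. On the other hand, replacing $X_t$ by a fresh sample makes $M$ independent of $\xi_t$, so the $t$-th term then has mean zero and size $\alpha$. Privacy says that the replacement changes little. Hence $\E Z\lesssim n\eps\alpha$ and $\alpha\gtrsim d/n\eps$.

For dependent records the second step fails. The neighbors of $X_t$ still carry information about $\xi_t$ after $X_t$ has been replaced.

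\head{Incorporating Dependence (Thm~\ref{thm:i1}).} Let $\xi$ be the $n\times d$ noise matrix, let $\Sigma$ be the covariance of each of its columns, and put $Q=\Sigma^{-1}$. The GLS statistic is
\[
Z=\ip{M-\mu}{\xi^\top Q\one}.
\]
Our key observation is that if $\varphi\in\R^n$ is supported on a set $S$, then $\xi^\top Q\varphi$ is independent of all the records outside $S$. Indeed, its covariance with $\xi_t$ is $(\Sigma Q\varphi)_t\,I_d=\varphi_tI_d$. So every way of writing $\one=\sum_b\varphi_b$ with short supports $S_b$ gives a resampling argument, and group privacy yields
\[
d\;\lesssim\;\E Z\;\lesssim\;\alpha\sum_b\eps|S_b|\sqrt{\varphi_b^\top Q\varphi_b}.
\]
Supports of size one do not give the best bound. For a strongly correlated series, $\varphi^\top Q\varphi$ is much smaller for a wide smooth bump than for a spike. A smooth partition of unity of width $1/\omega$ gives $\alpha^2\gtrsim(d/n\eps)^2\,\omega f(\omega)$. Group privacy is useful up to width $1/\eps$, which is why the frequency $\eps$ appears in Theorem~\ref{thm:i1}.

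The matching estimator works at the same scale. In each window it forms $k\approx\log(1/\delta)/\eps$ weighted averages of disjoint, interleaved sets of records. These averages share the low-frequency part of the noise, so they are close to one another. One record affects only one of them, and the others can be used to check it.

\head{Extending to the Spectral Density (Thms~\ref{thm:i2} and~\ref{thm:i3}).} Now the parameters are the autocovariances at lags $1,\dots,K$. In terms of $Y=QX$, the score at lag $h$ is $\sum_t(Y_tY_{t+h}-Q_{t,t+h})$, and the $t$-th summand again has mean zero given the other records.

There is a new obstacle. Given the other records, the $t$-th summand is essentially a random multiple of the vector $(Y_{t+1},\dots,Y_{t+K})$, which has length about $\sqrt K$. The algorithm still sees this vector after $X_t$ is resampled, and it could align its error with it. Bounding the terms separately would lose a factor of $\sqrt K$. However, conditional resampling preserves the law of the whole dataset. This lets us express all $n$ variances through a single run of the algorithm, whose error cannot be aligned with all $n$ vectors at once.

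\section{Preliminaries}

A dataset is $X=(X_1,\dots,X_n)$, and two datasets are \emph{neighbors} if they differ in at most one record. Distributions $P,P'$ are \emph{$(\eps,\delta)$-close} if $P(A)\le e^\eps P'(A)+\delta$ and $P'(A)\le e^\eps P(A)+\delta$ for all events $A$.

\begin{definition}[Differential privacy~\citep{dmns06}]
An algorithm $M$ is \emph{$(\eps,\delta)$-DP} if the laws of $M(X)$ and $M(X')$ are $(\eps,\delta)$-close for all neighbors $X,X'$.
\end{definition}

Throughout, $0<\eps\le1$, $\delta\le10^{-4}$ and $n\ge\max\{36,1/\eps\}$. An estimator is \emph{$\alpha$-accurate} if, for every distribution in the model, its error is at most $\alpha$ with probability at least $0.999$. By Markov's inequality, lower bounds on $\alpha^2$ also apply to the mean squared error, up to a constant.

We use three standard facts~\citep{dr14}. If $M$ is $(\eps,\delta)$-DP, its outputs on datasets differing in at most $\ell$ records are $(\ell\eps,\ell e^{\ell\eps}\delta)$-close. Adding Laplace noise of scale $\Delta/\eps$ makes numbers within distance $\Delta$ of each other $(\eps,0)$-close. For $\eps<1$, adding Gaussian noise of standard deviation $\Delta\sqrt{2\ln(1.25/\delta)}/\eps$ to each coordinate makes vectors within $\ell_2$ distance $\Delta$ of each other $(\eps,\delta)$-close. Privacy enters the lower bounds through the following standard inequality.

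\begin{lemma}\label{lem:close}
If $P,P'$ are $(\eps,\delta)$-close and $|H|\le A$, then
$\int H\,dP-\int H\,dP'\le(e^\eps-1)\int|H|\,dP'+2\delta A$.
\end{lemma}
\begin{proof}
Integrating over level sets gives $\int H_+dP\le e^\eps\int H_+dP'+\delta A$ and $\int H_-dP\ge e^{-\eps}\int H_-dP'-\delta A$. Subtract, and use $1-e^{-\eps}\le e^\eps-1$.
\end{proof}

A centered stationary Gaussian series $(\xi_t)$ with spectral density $f$ has autocovariances $\gamma_h=\frac1{2\pi}\int_{-\pi}^\pi f(\omega)e^{ih\omega}d\omega$. For a finitely supported sequence $w$, write $\hat w(\omega)=\sum_tw_te^{-i\omega t}$. For real $w$,
\[
v(w):=\Var\Big(\sum_tw_t\xi_t\Big)=\frac1{2\pi}\int_{-\pi}^\pi|\hat w|^2f .
\]
We write $\Sigma=(\gamma_{t-t'})_{t,t'\in[n]}$ and $Q=\Sigma^{-1}$. The eigenvalues of $\Sigma$ lie between $\inf f$ and $\sup f$. The symbol $\|\cdot\|$ denotes the Euclidean or operator norm. For a centered Gaussian vector $Y$ with covariance $C$ and any real matrix $A$,
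\begin{equation}\label{eq:quad}
\Var(Y^\top AY)\le2\|C\|^2\|A\|_F^2 .
\end{equation}

\section{Private Mean Estimation Under Dependence}\label{sec:mean}

In this section $X_t=\mu+\xi_t$, where $\mu\in\R^d$ is arbitrary and the coordinates of $(\xi_t)$ are independent centered stationary Gaussian series with a known spectral density $f$. The error is $\|M(X)-\mu\|$, and $F(a,b)=\int_a^bf$.

\begin{definition}
Let $\nu\ge0$. An even, positive, integrable $f$ is \emph{$\nu$-regular} if on $(0,\pi]$ the function $f(\omega)$ is nonincreasing and $\omega^\nu f(\omega)$ is nondecreasing.
\end{definition}

For example, $|1-ae^{i\omega}|^{-\nu}$ is $\nu$-regular for all $0\le a<1$, and also in the long-memory case $a=1$, $\nu<1$. Implied constants in this section depend only on $\nu$, so $f$ may vary with $n$, $d$ and $\eps$.

\begin{theorem}[Mean estimation lower bound]\label{thm:meanlb}
Let $f$ be $\nu$-regular and $\delta\le\eps/\sqrt d$. Every $\alpha$-accurate $(\eps,\delta)$-DP estimator of $\mu$ satisfies
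\[
\alpha^2\;\gtrsim\;d\,F(0,\tfrac1n)+\frac{d^2}{n^2\eps^2}\sup_{\eps\le\omega\le1}\omega f(\omega)
\;\gtrsim\;d\,F(0,\tfrac1n)+\frac{d^2}{n^2\eps^2}\cdot\frac{F(\eps,\pi)}{\ln(e/\eps)} .
\]
\end{theorem}

\begin{theorem}[Mean estimation upper bound]\label{thm:meanub}
Let $f$ be $\nu$-regular, $\delta>0$ and $n\ge C_\nu\ln(1/\delta)/\eps$. There is an $\alpha$-accurate $(\eps,\delta)$-DP estimator of $\mu$ with
\[
\alpha^2\;\lesssim\;d\,F(0,\tfrac1n)+\frac{d(d+\ln n)}{n^2\eps^2}\,F(\eps,\pi)\,\ln^{\nu+1}(1/\delta).
\]
\end{theorem}

\begin{proof}[{\it\bfseries Proof Sketch}]
For the privacy term of the lower bound, we cut the GLS statistic with a smooth partition of unity of width $j=1/\omega$. There are $O(n/j)$ pieces. Each involves $O(j)$ records and has variance $O(j/f(1/j))$ per coordinate. The sampling term is the variance of the GLS estimator, which we show is at least a constant times $F(0,1/n)$.

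For the upper bound, the interleaved averages use discrete B-spline weights. The difference of two of them annihilates polynomials of low degree, so its variance is governed by the frequencies above $1/k$. We combine them into a stable center for each window, average the centers, and add noise. Appendix~\ref{app:mean} has the full proofs.
\end{proof}

These two theorems give Theorem~\ref{thm:i1}. The unit-variance autoregression with coefficient $1-1/L$ has a $2$-regular density of order $L/(1+L^2\omega^2)$, which gives~\eqref{eq:ar}. The proofs use the law of the noise only through bounds on the variances $v(w)$. Both theorems therefore also hold, with adjusted constants, for any density within a constant factor of a regular one.

\section{Private Spectral Density Estimation}\label{sec:spec}

Now $X_1,\dots,X_n\in\R$ come from a centered stationary Gaussian series whose spectral density is unknown. Fix $s\ge1/2$ and $R\ge2$. Implied constants in this section depend only on $s$ and $R$.

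\subsection{Integrated Error}

The Sobolev class $\mathcal W(s,R)$ consists of the spectral densities with $f\le R$ and $\sum_h|h|^{2s}\gamma_h^2\le R^2$. The error of an estimate $\tilde f$ is $\big(\frac1{2\pi}\int_{-\pi}^\pi(\tilde f-f)^2\big)^{1/2}$.

\begin{theorem}[Integrated error]\label{thm:l2}
If $\delta\le\eps/\sqrt n$, every $(\eps,\delta)$-DP estimator that is $\alpha$-accurate over $\mathcal W(s,R)$ has
\[
\alpha^2\gtrsim n^{-\frac{2s}{2s+1}}+(n\eps)^{-\frac{2s}{s+1}} .
\]
For every $\delta>0$ there is an $(\eps,\delta)$-DP estimator with $\alpha^2\lesssim n^{-\frac{2s}{2s+1}}+(n\eps/\kappa)^{-\frac{2s}{s+1}}$, where $\kappa=\ln n\sqrt{\ln(1/\delta)}$.
\end{theorem}

\begin{proof}[{\it\bfseries Proof Sketch}]
We put a prior on $K$ autocovariances and split the score into one piece per record. The conditional covariances of the pieces add up to roughly an empirical Toeplitz matrix, whose expected norm is $O(n)$ when $K\lesssim\sqrt n$. It follows that privacy costs $K^2/n^2\eps^2$, which we balance against the squared bias $K^{-2s}$. Noisy clipped autocovariances attain the bound. See Appendix~\ref{app:spec}.
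\end{proof}

\subsection{Pointwise Error}

Let $s_0=\lceil s\rceil-1$. The H\"older class $\mathcal H(s,R)$ consists of the spectral densities $f\le R$ whose periodic extension has $s_0$ derivatives and satisfies $|f^{(s_0)}(x)-f^{(s_0)}(y)|\le R|x-y|^{s-s_0}$. Fix $\omega_0\in[0,\pi]$. The error is $|M(X)-f(\omega_0)|$.

\begin{theorem}[Pointwise error]\label{thm:point}
If $\delta\le\eps$, every $(\eps,\delta)$-DP estimator that is $\alpha$-accurate over $\mathcal H(s,R)$ has
\[
\alpha^2\gtrsim n^{-\frac{2s}{2s+1}}+(n\eps)^{-\frac{4s}{2s+1}} .
\]
There is an $(\eps,0)$-DP estimator with $\alpha^2\lesssim n^{-\frac{2s}{2s+1}}+(n\eps/\ln n)^{-\frac{4s}{2s+1}}$.
\end{theorem}

\begin{proof}[{\it\bfseries Proof Sketch}]
The lower bound is the one-parameter case of the preceding argument. For the upper bound, we write a lag-window estimator of bandwidth $1/K$ as an average of products of normalized Fourier sums over blocks of length $K$. One record moves one such sum by about $K^{-1/2}$, so the sensitivity is about $\sqrt K/n$. A kernel density estimator of the same bandwidth has sensitivity $K/n$, and this difference accounts for the faster rate. See Appendix~\ref{app:spec}.
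\end{proof}

\section{Discussion and Limitations}

We have shown that fingerprinting does not require independent records. It is enough that the score splits into pieces that are centered given the records outside a small set, and GLS weighting provides such a splitting for Gaussian data. In the three problems we solved, the resulting cost of privacy is no larger than for independent data, up to logarithms, and in two of them it can be polynomially smaller.

Our upper and lower bounds differ by logarithmic factors. The mean estimator is given $f$, the spectral estimators are given $s$ and $R$, and Theorem~\ref{thm:i1} does not cover spectra with zeros or sharp seasonal peaks. We also leave open the integrated rate for $\delta=0$. Finally, differential privacy limits the influence of a record, but it does not hide what that record's neighbors imply about it. A user who wants to protect a run of consecutive records should divide $\eps$ by the length of the run.

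\appendix

\section{Fingerprinting with Dependent Records}\label{app:fp}

\textbf{Setup.} Let $\Theta=[-r,r]^p$. For $\theta\in\Theta$, the dataset $X$ has a nondegenerate Gaussian density $L_\theta$ whose mean and covariance are affine in $\theta$. The score is $T=\nabla_\theta\ln L_\theta(X)$. For an estimator $M$ with values in $\Theta$, the fingerprinting statistic is
\[
Z=\ip{M(X)-\theta}{T}.
\]
Note that $\|M(X)-\theta\|\le D:=2r\sqrt p$. We write $X_{-S}$ for the records outside $S$.

\begin{definition}
The model has a \emph{$(B,\ell,\Lambda)$-decomposition} if for every $\theta\in\Theta$ there are sets $S_1,\dots,S_B$ of at most $\ell$ records each, and square-integrable functions $g_b(X)\in\R^p$, such that
\[
T=\sum_{b=1}^Bg_b,\qquad\E_\theta[g_b\mid X_{-S_b}]=0,\qquad\E_\theta\Big\|\sum_{b=1}^BC_b\Big\|\le\Lambda,
\]
where $C_b=\E_\theta[g_bg_b^\top\mid X_{-S_b}]$. The sets may overlap.
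\end{definition}

\subsection{Upper bound on the statistic}

\begin{lemma}\label{lem:up}
Suppose the model has a $(B,\ell,\Lambda)$-decomposition with $\ell\eps\le3$, and $M$ is $(\eps,\delta)$-DP with $\delta\le\eps/\sqrt p$. Then $\E_\theta Z\le125\,\ell\eps r\sqrt{pB\Lambda}$ for every $\theta\in\Theta$.
\end{lemma}
\begin{proof}
Fix $\theta$ and $b$. Form $X'$ by keeping $X_{-S_b}$ and drawing the records in $S_b$ afresh from their conditional law given $X_{-S_b}$. Let
\[
Z_b=\ip{M(X)-\theta}{g_b(X)},\qquad Z_b'=\ip{M(X')-\theta}{g_b(X)} .
\]
Given $X_{-S_b}$, the vectors $M(X')$ and $g_b(X)$ are independent. Hence $\E Z_b'=0$ and
\[
\E(Z_b')^2=\E\big[(M(X')-\theta)^\top C_b(M(X')-\theta)\big]=\E\big[(M(X)-\theta)^\top C_b(M(X)-\theta)\big].
\]
The last equality holds because $X'$ has the same law as $X$ and $C_b$ is a function of the records they share. The right side involves the same output $M(X)$ for every $b$, so summing gives $\sum_b\E(Z_b')^2\le D^2\Lambda$. Also $\sum_b\E\|g_b\|^2=\E\operatorname{tr}\sum_bC_b\le p\Lambda$. By Cauchy--Schwarz,
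\begin{equation}\label{eq:sums}
\sum_b\E|Z_b'|\le D\sqrt{B\Lambda},\qquad\sum_b\E\|g_b\|\le\sqrt{pB\Lambda}.
\end{equation}
Now condition on $(X,X')$. The laws of $M(X)$ and $M(X')$ are $(\ell\eps,\ell e^{\ell\eps}\delta)$-close. Apply Lemma~\ref{lem:close} to $H(y)=\ip{y-\theta}{g_b(X)}$, which is bounded by $D\|g_b(X)\|$ on $\Theta$, and take expectations:
\[
\E Z_b\le\ell\eps e^{\ell\eps}\,\E|Z_b'|+2\ell e^{\ell\eps}\delta D\,\E\|g_b\| .
\]
Summing over $b$ and using \eqref{eq:sums} and $\delta\sqrt p\le\eps$ gives $\E Z\le3e^3\ell\eps D\sqrt{B\Lambda}$. Finally, $6e^3<125$.
\end{proof}

\subsection{Fingerprinting lemma (lower bound)}

The next lemma is the integration by parts behind the van Trees inequality~\citep{gl95} and the score attack. It does not use independence.

\begin{lemma}\label{lem:down}
Draw $\theta$ from the density $\lambda(\theta)=\prod_{i\le p}r^{-1}\cos^2(\pi\theta_i/2r)$ on $\Theta$. Then
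\[
\E Z\ge p-\frac{\pi\sqrt p}{r}\sqrt{\E\|M(X)-\theta\|^2}.
\]
\end{lemma}
\begin{proof}
Fix a dataset $x$ and an output $y$. The vector field $\theta\mapsto(y-\theta)L_\theta(x)\lambda(\theta)$ vanishes on the boundary of $\Theta$, so its divergence integrates to zero. Thus $\ip{y-\theta}{T+\nabla\ln\lambda(\theta)}$ has posterior mean $p$ given $X=x$. Since $M(X)$ is independent of $\theta$ given $X$, we get $\E Z=p-\E\ip{M(X)-\theta}{\nabla\ln\lambda(\theta)}$. Now use Cauchy--Schwarz and $\E\|\nabla\ln\lambda\|^2=p\pi^2/r^2$.
\end{proof}

\begin{proposition}\label{prop:fp}
Let $M$ be an $\alpha$-accurate estimator of $\theta\in\Theta$. Then $\alpha\ge r\sqrt p/10$ provided that either
\begin{enumerate}
\item $\E_\theta\|T\|^2\le p/(16r^2)$ for every $\theta\in\Theta$, or
\item the hypotheses of Lemma~\ref{lem:up} hold and $r\le\sqrt p\,/(250\,\ell\eps\sqrt{B\Lambda})$.
\end{enumerate}
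\end{proposition}
\begin{proof}
Projecting the output onto $\Theta$ preserves privacy and does not increase the error, so assume $M\in\Theta$. Then $\E_\theta Z\le p/2$ for every $\theta$, by Cauchy--Schwarz in the first case and by Lemma~\ref{lem:up} in the second. Lemma~\ref{lem:down} gives $\E\|M-\theta\|^2\ge pr^2/4\pi^2>0.025\,pr^2$. Accuracy gives $\E\|M-\theta\|^2\le\alpha^2+0.001D^2=\alpha^2+0.004\,pr^2$. Hence $\alpha^2\ge0.01\,pr^2$.
\end{proof}

\section{Useful Lemmas for Regular Spectra}\label{app:reg}

In this appendix and the next, $f$ is $\nu$-regular and $m=\max\{2,\lceil\nu/2\rceil\}$. Regularity gives, for real $j\ge1$,
\begin{gather}
\frac1{f(\omega)}\le\frac{1+(j\omega)^{2m}}{f(1/j)}\quad\text{for }0<\omega\le\pi,\label{eq:r1}\\
(j\omega)^{2m}f(\omega)\le f(1/j)\quad\text{for }0<\omega\le1/j,\label{eq:r2}\\
f(1/j)/j\le2^\nu F(1/j,2/j).\label{eq:r3}
\end{gather}

\begin{lemma}[Smooth sequences]\label{lem:smooth}
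Let $G:\R\to\mathbb C$ be smooth and vanish outside an interval of length $4$, with $|G|,|G^{(m)}|\le A$. For every real $j\ge1$ and every finitely supported real $w$,
\[
\Big|\sum_tw_tG(t/j)\Big|^2\lesssim\frac{A^2j}{f(1/j)}\,v(w).
\]
In particular, if $G$ is real and $\varphi=(G(t/j))_{t\in[n]}$, then $\varphi^\top Q\varphi\lesssim A^2j/f(1/j)$.
\end{lemma}
\begin{proof}
Let $\phi_t=G(t/j)$ for $t\in\Z$. By Parseval and Cauchy--Schwarz, the left side is at most $v(w)\cdot\frac1{2\pi}\int|\hat\phi|^2/f$. The sequence $\phi$ has $O(j)$ nonzero terms, each of modulus at most $A$, so $\int|\hat\phi|^2\lesssim A^2j$. Its $m$-th difference has $O(j)$ nonzero terms, each of modulus at most $Aj^{-m}$. Since $|\omega|\le\frac\pi2|1-e^{i\omega}|$ on $[-\pi,\pi]$, this gives $\int|\hat\phi|^2(j\omega)^{2m}\lesssim A^2j$. The first claim now follows from~\eqref{eq:r1}. The second follows because $\varphi^\top Q\varphi=\sup_{w\in\R^n\setminus\{0\}}\ip{w}{\varphi}^2/v(w)$.
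\end{proof}

\begin{lemma}[Variance of the GLS estimator]\label{lem:blue}
We have $1/(\one^\top Q\one)\gtrsim F(0,1/n)$.
\end{lemma}
\begin{proof}
Let $w=Q\one/(\one^\top Q\one)$, so that $\hat w(0)=1$ and $v(w)=1/(\one^\top Q\one)$. Let $P$ be the Taylor polynomial of $\hat w$ at $0$ of degree $m-1$. Fix a smooth $\chi$ that equals $1$ on $[0,1]$ and vanishes outside $[-2,2]$. For $0<\omega\le1/n$ and $x=n\omega$,
\[
\hat w(\omega)-P(\omega)=\sum_{t=1}^nw_tG(t/n),\qquad G(y)=\chi(y)\Big(e^{-ixy}-\sum_{l<m}\frac{(-ixy)^l}{l!}\Big).
\]
On $[-2,2]$, the bracket and its first $m$ derivatives in $y$ are $O(x^m)$. Lemma~\ref{lem:smooth} and \eqref{eq:r2} therefore give
\[
|\hat w(\omega)-P(\omega)|^2f(\omega)\lesssim\frac{n\,(n\omega)^{2m}f(\omega)}{f(1/n)}\,v(w)\le n\,v(w).
\]
Integrating over $(0,1/n]$ and using $\int_0^{1/n}|\hat w|^2f\le\pi v(w)$, we obtain $\int_0^{1/n}|P|^2f\lesssim v(w)$.

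The polynomial $P$ has degree less than $m$ and $P(0)=1$. By scaling and the equivalence of norms in finite dimension, $\int_0^a|P|^2\gtrsim a$ for every $a>0$. Each superlevel set of $f$ in $(0,1/n]$ is an interval starting at $0$. Integrating over levels gives $\int_0^{1/n}|P|^2f\gtrsim F(0,1/n)$.
\end{proof}

For an integer $k\ge2$, let $u$ be the uniform probability vector on $\{0,\dots,k-1\}$, and let $u^{*m}$ be its $m$-fold convolution. For $a\in\{0,\dots,k-1\}$ define
\[
\psi_a(t)=k\,u^{*m}(t)\,\mathbf 1\{t\equiv a\bmod k\}.
\]
Since $u^{*m}$ is uniform modulo $k$, each $\psi_a$ is a probability vector on $\{0,\dots,m(k-1)\}$. Their supports are disjoint.

\begin{lemma}[Interleaved averages]\label{lem:inter}
For all $a,a'$, we have $v(\psi_a-\psi_{a'})\le\sigma_k^2:=2^{\nu+2}F(1/k,\pi)$.
\end{lemma}
\begin{proof}
Expanding the indicator in characters gives
\[
\hat\psi_a(\omega)=\sum_{l=0}^{k-1}e^{2\pi ila/k}\,\hat u(\omega+2\pi l/k)^m ,
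\]
and the term $l=0$ does not depend on $a$. Let $|\omega|\le1/k$, $l\ne0$ and $l'=\min\{l,k-l\}$. The distance from $\omega/2+\pi l/k$ to $\pi\Z$ is at least $\pi l'/2k$, so
\[
|\hat u(\omega+2\pi l/k)|=\frac{|\sin(k\omega/2)|}{k\,|\sin(\omega/2+\pi l/k)|}\le\frac{k|\omega|}{2l'} .
\]
As $m\ge2$, the terms with $l\neq0$ have total modulus at most $(k|\omega|)^m$. Hence $|\hat\psi_a-\hat\psi_{a'}|\le2(k|\omega|)^m$ for $|\omega|\le1/k$, and this difference is at most $2$ everywhere. By \eqref{eq:r2} and \eqref{eq:r3},
\[
v(\psi_a-\psi_{a'})\le\tfrac4\pi\big(f(1/k)/k+F(1/k,\pi)\big)\le\sigma_k^2 .\qedhere
\]
\end{proof}

\section{Proofs for Mean Estimation}\label{app:mean}

\subsection{Lower bound}

\begin{proof}[Proof of Theorem~\ref{thm:meanlb}]
We apply Proposition~\ref{prop:fp} with $\theta=\mu$ and $p=d$. The score is $T=\xi^\top Q\one$, where $\xi=X-\one\mu^\top\in\R^{n\times d}$.

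\emph{Sampling term.} We have $\E\|T\|^2=d\,\one^\top Q\one$, so the first condition holds with $r^2=1/(16\,\one^\top Q\one)$. By Lemma~\ref{lem:blue}, $\alpha^2\gtrsim dF(0,1/n)$.

\emph{Privacy term.} Fix $\omega\in[\eps,1]$ and let $j=1/\omega$, so that $1\le j\le1/\eps\le n$. Fix a smooth real $G_0$ that vanishes outside $(-1,1)$ and satisfies $\sum_{b\in\Z}G_0(x-b)=1$ for all $x$. Define
\[
\varphi_b=\big(G_0(t/j-b)\big)_{t\in[n]},\qquad g_b=\xi^\top Q\varphi_b,\qquad b=0,\dots,\lceil n/j\rceil .
\]
Then $\sum_b\varphi_b=\one$, so $\sum_bg_b=T$. There are $B\le3n/j$ pieces, and the support $S_b$ of $\varphi_b$ has at most $\ell:=3j\le3/\eps$ elements.

The vectors $g_b$ and $\xi$ are jointly Gaussian and centered, and $\E[g_b\xi_t^\top]=(\Sigma Q\varphi_b)_tI_d=0$ for $t\notin S_b$. So $g_b$ is independent of $X_{-S_b}$, and $C_b=(\varphi_b^\top Q\varphi_b)I_d$. By Lemma~\ref{lem:smooth} we may take $\Lambda\lesssim Bj/f(1/j)$. Therefore
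\[
\ell\eps\sqrt{B\Lambda}\lesssim j\eps\cdot\frac nj\sqrt{\frac j{f(1/j)}}=\frac{n\eps}{\sqrt{\omega f(\omega)}} .
\]
The second condition of Proposition~\ref{prop:fp} holds for some $r\gtrsim\sqrt{d\,\omega f(\omega)}/(n\eps)$, and so $\alpha^2\gtrsim d^2\,\omega f(\omega)/(n\eps)^2$.

Together the two bounds give the first inequality of the theorem. The second follows from $F(\eps,\pi)\le(\ln(1/\eps)+\pi)\sup_{\eps\le\omega\le1}\omega f(\omega)$.
\end{proof}

\subsection{A matching estimator}

Let $k$ be the smallest even integer that is at least $12+24\ln(1/\delta)/\eps$. Choose $C_\nu$ so that $n\ge2mk$. Put $B=\lfloor n/k\rfloor-m+1$, so that $n/2\le kB\le n$, and
\[
\rho=\sigma_k\Big(\sqrt d+\sqrt{2\ln(10^4n^2)}\Big),\qquad\Delta=\frac{32m\rho}{n}.
\]
The estimator proceeds as follows.
\begin{enumerate}
\item For each window $0\le b<B$ and each $0\le a<k$, compute $Y_{b,a}=\sum_t\psi_a(t)X_{bk+t+1}$.
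\item Let $N_{b,a}=\#\{a':\|Y_{b,a}-Y_{b,a'}\|\le\rho\}$ and $w_{b,a}=\max\{0,2N_{b,a}/k-1\}$. Let $W_b=\sum_aw_{b,a}$ and $c_b=\sum_aw_{b,a}Y_{b,a}/W_b$, with $c_b=0$ if $W_b=0$.
\item Add Laplace noise of scale $6/\eps$ to $W=\min_bW_b$. If the result is less than $3k/4$, output $0$.
\item Otherwise output $\frac1B\sum_bc_b$ plus Gaussian noise of standard deviation $2\Delta\sqrt{2\ln(1.25/\delta)}/\eps$ in each coordinate.
\end{enumerate}

\begin{lemma}[Stability]\label{lem:stable}
Let $X,X'$ be neighbors, and mark quantities computed from $X'$ by primes. Then $|W-W'|\le3$. If $W,W'\ge k/2$, then $\|\frac1B\sum_b(c_b-c_b')\|\le\Delta$.
\end{lemma}
\begin{proof}
A record lies in at most $m$ windows, and in each of them it affects only one of the $k$ points $Y_{b,a}$. Consider such a window. The weight of the affected point changes by at most $1$, and every other weight changes by at most $2/k$. Hence $|W_b-W_b'|\le3$.

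Since $k$ is even, a point with positive weight in either dataset is within $\rho$ of at least $k/2$ of the $k-1$ unaffected points. Any two such points are therefore within $\rho$ of a common point, and within $2\rho$ of each other. View the two weight vectors as measures on $k+1$ points, namely the unaffected points and both versions of the affected one. Their $\ell_1$ distance is at most $4$. After normalization it is at most $8/W_b\le16/k$, so the total variation distance is at most $8/k$. Thus $\|c_b-c_b'\|\le16\rho/k$, and the average of the centers moves by at most $16m\rho/(kB)\le\Delta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:meanub}]
\emph{Privacy.} Fix neighbors $X,X'$. If $W,W'\ge k/2$, then by Lemma~\ref{lem:stable} the noisy values in Step 3 are $(\eps/2,0)$-close and those in Step 4 are $(\eps/2,\delta)$-close. The outputs are then $(\eps,\delta)$-close by composition. Otherwise $W,W'\le k/2+3$. Each run then passes Step 3 with probability at most $\frac12e^{-(k/4-3)\eps/6}\le\delta/2$, so the outputs are $(0,\delta)$-close.

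\emph{Accuracy.} By Lemma~\ref{lem:inter}, each $Y_{b,a}-Y_{b,a'}$ is a centered spherical Gaussian with variance at most $\sigma_k^2$ per coordinate. There are at most $Bk^2\le n^2$ such differences. By Gaussian concentration, all of them have norm at most $\rho$ except with probability $10^{-4}$. On that event all weights equal $1$ and $W=k$, so Step 3 fails with probability at most $\frac12e^{-k\eps/24}\le10^{-4}$.

Outside these two failure events, the output is $\sum_t\bar w_tX_{t+1}$ plus the noise. Here $\bar w$ is the convolution of $u^{*(m-1)}$ with the uniform probability vector on $\{0,\dots,kB-1\}$. Its Fourier transform has modulus at most $\min\{1,2\pi/(n|\omega|)\}$, so monotonicity of $f$ gives
\[
v(\bar w)\lesssim F(0,1/n)+f(1/n)/n\le2F(0,1/n).
\]
By Markov's inequality, the estimator is $\alpha$-accurate with
\[
\alpha^2\lesssim dF(0,1/n)+\frac{d(d+\ln n)\ln(1/\delta)}{n^2\eps^2}\,F(1/k,\pi).
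\]
Finally, regularity and \eqref{eq:r3} give $F(1/k,\eps)\le\eps f(1/k)\le(k\eps)^\nu\eps f(\eps)\le(2k\eps)^\nu F(\eps,\pi)$, and $k\eps\lesssim\ln(1/\delta)$.
\end{proof}

\section{Proofs for Spectral Density Estimation}\label{app:spec}

\subsection{Lower bounds}

Both lower bounds use the same family. Let $K\le3\sqrt n$ be a positive integer, let $U\in\R^{K\times p}$ have orthonormal columns, and suppose that $r\sqrt{pK}\le1/4$. For $\theta\in[-r,r]^p$ define
\begin{equation}\label{eq:family}
(\gamma_1,\dots,\gamma_K)^\top=U\theta,\qquad f_\theta(\omega)=1+2\sum_{h=1}^K\gamma_h\cos(h\omega).
\end{equation}
Then $|f_\theta-1|\le2r\sqrt{pK}\le1/2$. So $f_\theta$ is a spectral density, and the eigenvalues of $Q$ lie in $[2/3,2]$.

\begin{lemma}\label{lem:lags}
There is an absolute constant $c_0\in(0,1/8]$ with the following property. If $\delta\le\eps/\sqrt p$ and
\[
r\le c_0\max\Big\{\frac1{\sqrt n},\frac{\sqrt p}{n\eps}\Big\},
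\]
then every $\alpha$-accurate $(\eps,\delta)$-DP estimator of $\theta$ in the family \eqref{eq:family} has $\alpha\ge r\sqrt p/10$.
\end{lemma}
\begin{proof}
Let $Y=QX\sim N(0,Q)$, and set $Y_t$ and $Q_{t,t'}$ to zero when an index lies outside $[n]$. Define vectors in $\R^K$ by $y_t=(Y_{t+h})_{h=1}^K$ and $q_t=(Q_{t,t+h})_{h=1}^K$, and note that $\|q_t\|\le2$. The derivative of the log-likelihood in $\gamma_h$ is $\sum_t(Y_tY_{t+h}-Q_{t,t+h})$. Hence
\[
T=\sum_{t=1}^ng_t,\qquad g_t=U^\top(Y_ty_t-q_t).
\]

\emph{Sampling term.} Up to an additive constant, each coordinate of $T$ is a quadratic form $Y^\top AY$ with $\|A\|_F^2\le n/2$. By \eqref{eq:quad}, $\E\|T\|^2\le4np$. So the first condition of Proposition~\ref{prop:fp} holds if $r\le1/(8\sqrt n)$.

\emph{Conditional moments.} Since $\E[YX^\top]=I$, the variable $Y_t\sim N(0,Q_{tt})$ is independent of $X_{-\{t\}}$. The vector $z_t=y_t-q_tY_t/Q_{tt}$ is a linear function of $X$ in which $X_t$ has coefficient zero, so it is determined by $X_{-\{t\}}$. We have
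\[
Y_ty_t-q_t=Y_tz_t+q_t\big(Y_t^2/Q_{tt}-1\big).
\]
Therefore $\E[g_t\mid X_{-\{t\}}]=0$ and $C_t=U^\top(Q_{tt}z_tz_t^\top+2q_tq_t^\top)U$. Using $z_tz_t^\top\preceq2y_ty_t^\top+2(Y_t/Q_{tt})^2q_tq_t^\top$, we obtain
\[
\Big\|\sum_{t=1}^nC_t\Big\|\le4\|\Gamma\|+12\|Y\|^2+8n,\qquad\text{where }\Gamma=\sum_{t\in\Z}y_ty_t^\top .
\]

\emph{The norm of $\Gamma$.} For a unit vector $x\in\R^K$,
\[
x^\top(\E\Gamma)x=\sum_{t\in\Z}\Var\ip{x}{y_t}\le2\sum_{t\in\Z}\ \sum_{h:\,t+h\in[n]}x_h^2=2n .
\]
The matrix $\Gamma$ is Toeplitz with entries $\Gamma_{h,h'}=A_{|h-h'|}$, where $A_l=\sum_tY_tY_{t+l}$. By \eqref{eq:quad}, $\Var A_l\le8n$. Bounding the norm by the largest absolute row sum gives
\[
\E\|\Gamma-\E\Gamma\|\le2\sum_{l=0}^{K-1}\E|A_l-\E A_l|\le2K\sqrt{8n}\le17n .
\]
Together with $\E\|Y\|^2\le2n$, this shows that the model has an $(n,1,108n)$-decomposition. So the second condition of Proposition~\ref{prop:fp} holds if $r\le\sqrt p/(2600\,n\eps)$. Take $c_0=1/2600$.
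\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:l2}]
Take
\[
p=K=\Big\lceil\min\big\{n^{\frac1{2s+1}},(n\eps)^{\frac1{s+1}}\big\}\Big\rceil,\qquad U=I,\qquad r=c_0K^{-s-1/2}.
\]
Since $s\ge1/2$, we have $K\le2\sqrt n\le n$ and $r\sqrt{pK}\le c_0$. Also $\sum_h|h|^{2s}\gamma_h^2\le2K^{2s+1}r^2\le R^2$, so $f_\theta\in\mathcal W(s,R)$. If $K\ge n^{1/(2s+1)}$, then $r\le c_0/\sqrt n$. Otherwise $K\ge(n\eps)^{1/(s+1)}$, and then $r\le c_0\sqrt K/(n\eps)$.

By Bessel's inequality, the cosine coefficients of an $\alpha$-accurate estimate of $f_\theta$ form an $\alpha$-accurate estimate of $\theta$. Lemma~\ref{lem:lags} gives $\alpha\gtrsim K^{-s}$, which is the claim.
\end{proof}

For the H\"older class we use two classical results~\citep{dl93}. By Bernstein's inequality, a trigonometric polynomial $P$ of degree at most $K$ has $\|P'\|_\infty\le K\|P\|_\infty$. By Jackson's theorem, every $f\in\mathcal H(s,R)$ is within $O(K^{-s})$ of such a polynomial in the supremum norm.

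\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:point}]
Let $N=\min\{n,n^2\eps^2\}\ge1$, and take
\[
p=1,\qquad K=1+\big\lceil N^{\frac1{2s+1}}\big\rceil\le3\sqrt n,\qquad r=c_0K^{-s-1/2}\le c_0/\sqrt N .
\]
Let $U=x/\|x\|$, where $x=(\cos h\omega_0)_{h=1}^K$. Since $\cos^2a+\cos^22a\ge7/16$ for every $a$, we have $2\|x\|^2\ge\frac7{16}\lfloor K/2\rfloor$, and so $\|x\|\gtrsim\sqrt K$.

The polynomial $f_\theta-1$ has degree at most $K$ and supremum norm at most $2c_0K^{-s}$. By Bernstein's inequality,
\[
|f_\theta^{(s_0)}(a)-f_\theta^{(s_0)}(b)|\le2c_0K^{s_0-s}\min\{2,K|a-b|\}\le4c_0|a-b|^{s-s_0},
\]
so $f_\theta\in\mathcal H(s,R)$. Because $f_\theta(\omega_0)=1+2\|x\|\theta$, an $\alpha$-accurate estimate of $f_\theta(\omega_0)$ yields an $\alpha/(2\|x\|)$-accurate estimate of $\theta$. Lemma~\ref{lem:lags} gives $\alpha\gtrsim r\sqrt K\gtrsim N^{-s/(2s+1)}$.
\end{proof}

\subsection{Matching estimators}

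Let $\tau=\sqrt{2R\ln(10^5n)}$. Any $3n$ centered Gaussians of variance at most $R$ all lie in $[-\tau,\tau]$, except with probability $10^{-4}$. Both estimators first clip each record to $[-\tau,\tau]$. Each uses an integer $K\le\sqrt n\le n/6$. If the value of $K$ given below is zero, then the claimed bound is at least a constant, and the output $0$ attains it. So assume $K\ge1$.

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:l2}]
Let $K=\lfloor\min\{n^{1/(2s+1)},(n\eps/\kappa)^{1/(s+1)}\}\rfloor$. From the clipped records compute $\frac1{n-h}\sum_{t\le n-h}X_tX_{t+h}$ for $0\le h<K$. A record enters at most two products at each lag, so this vector has $\ell_2$ sensitivity at most $8\tau^2\sqrt K/n$. Add Gaussian noise calibrated to $(\eps/2,\delta)$ to obtain $(\tilde\gamma_h)$, and output $\tilde f(\omega)=\tilde\gamma_0+2\sum_{h=1}^{K-1}\tilde\gamma_h\cos(h\omega)$. This is $(\eps,\delta)$-DP.

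Except with probability $10^{-4}$, the output equals that of the same procedure without clipping. The unclipped averages are unbiased, and by \eqref{eq:quad} each has variance $O(1/n)$. The omitted lags contribute $\sum_{|h|\ge K}\gamma_h^2\le R^2K^{-2s}$. By Parseval, the unclipped procedure has mean squared error
\[
O\Big(K^{-2s}+\frac Kn+\frac{K^2\kappa^2}{n^2\eps^2}\Big)=O(K^{-2s}).
\]
Markov's inequality completes the proof.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:point}]
Let $K=\lfloor\min\{n,(n\eps/\ln n)^2\}^{1/(2s+1)}\rfloor$ and $B=\lfloor n/K\rfloor$, so that $B-2\ge n/2K$. From the clipped records compute
\[
J_b=\frac1{\sqrt K}\sum_{t=(b-1)K+1}^{bK}X_te^{-i\omega_0t},\qquad b=1,\dots,B,
\]
and project each $J_b$ onto the disc of radius $2\tau$ about the origin of $\mathbb C$. Let
\[
V=\frac1{B-2}\sum_{b=2}^{B-1}\operatorname{Re}\Big[J_b\,\overline{(J_{b-1}+J_b+J_{b+1})}\Big].
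\]
Changing one record moves one $J_b$ by at most $2\tau/\sqrt K$, since the projection is $1$-Lipschitz. Each $J_b$ occurs as a factor at most six times in the expanded sum, and the other factor has modulus at most $2\tau$. So $V$ has sensitivity at most
\[
\Delta=\frac{24\tau^2}{\sqrt K(B-2)}\lesssim\frac{\sqrt K\ln n}{n}.
\]
We output $V$ plus Laplace noise of scale $\Delta/\eps$, which is $(\eps,0)$-DP.

The records and the real and imaginary parts of the unclipped $J_b$ are centered Gaussians of variance at most $R$. So except with probability $10^{-4}$, neither the clipping nor the projection has any effect, and it suffices to analyze $V$ without them. Then $V=X^\top AX$, where $A$ has at most $3K^2(B-2)$ nonzero entries, each of modulus at most $1/(K(B-2))$. By \eqref{eq:quad}, $\Var V\lesssim K/n$. Counting pairs of indices at each lag gives
\[
\E V=\sum_h\Big[2\Big(1-\frac{|h|}{2K}\Big)_+-\Big(1-\frac{|h|}K\Big)_+\Big]\gamma_h\cos(h\omega_0).
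\]
This is twice one Fej\'er mean of $f$ at $\omega_0$ minus another, so as a functional of $f$ it has norm at most $3$ in the supremum norm. The bracket equals $1$ for $|h|\le K$, so the functional evaluates trigonometric polynomials of degree at most $K$ exactly. By Jackson's theorem, $|\E V-f(\omega_0)|\lesssim K^{-s}$. The mean squared error without clipping is therefore
\[
O\Big(K^{-2s}+\frac Kn+\frac{K\ln^2n}{n^2\eps^2}\Big)=O(K^{-2s}),
\]
and Markov's inequality completes the proof.
\end{proof}

\end{document}
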